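# How much overlap does a robust logistic regression estimator need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Croux and Haesbroeck (2003) gave sufficient conditions under which an M-estimator in logistic regression exists at every sample in overlap. We replace them by a necessary and sufficient condition. For each bounded, continuous and non-decreasing loss we compute a critical proportion of overlap. The estimator always exists above this proportion, and it fails to exist on open sets of samples below it. We then ask when the norm of the estimator is bounded in terms of the overlap alone, for normal covariates and a loss with an integrable left tail. The answer is exact when the dimension is negligible with respect to the sample size. Under a stronger tail condition we obtain a bound valid in all dimensions. This yields a Bianco and Yohai estimator with bounded loss whose norm, in the logistic model with normal covariates, remains bounded at every dimension ratio below the Candès–Sur threshold.

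**Keywords:** Existence, Logistic Regression, M-estimator, Overlap, Robust Estimation.

**AMS subject classification:** 62F35, 62J12.

## 1 Introduction

Consider responses $y_i\in\{0,1\}$ and covariates $x_i\in\mathbb R^p$, $1\le i\le n$, with $p\geq 1$. The logistic model gives the event $y_i=1$ the probability $F(z_i^t\gamma)$, where $F(s)=1/(1+e^{-s})$, $z_i=(1,x_i^t)^t$ and $\gamma=(\alpha,\beta^t)^t$. Put $u_i=(1-2y_i)z_i$, so that the *signed score* $u_i^t\gamma$ is positive when $\gamma$ misclassifies observation $i$. We study the estimators

$$\hat\gamma_n=\operatorname*{argmin}_\gamma S(\gamma),\qquad S(\gamma)=\frac1n\sum_{i=1}^n\phi(u_i^t\gamma),\tag{1.1}$$

where $\phi$ is continuous and non-decreasing, with $\phi(-\infty)=0$. The estimator is said to *exist* if the infimum of $S$ is attained. We write $\psi=\phi'$ when this derivative is available.

The Maximum Likelihood (ML) estimator corresponds to $\phi(s)=\ln(1+e^s)$. Bianco and Yohai (1996) obtained a robust and consistent alternative, the BY estimator, by choosing a bounded function $\rho$ and setting

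$$\phi(s)=\rho(\ln(1+e^s))+G(F(s))+G(1-F(s))-G(1),\qquad G(t)=\int_0^t\rho'(-\ln u)\,du.\tag{1.2}$$

Following Christmann and Rousseeuw (2001), we measure the overlap of the sample by

$$\delta_n=\frac1n\min_{\gamma\ne0}\#\{i:u_i^t\gamma>0\}\in[0,\tfrac12].$$

The sample is *in overlap* if $\delta_n>0$, which is the condition of Albert and Anderson (1984) for the ML estimator. With a bounded loss, overlap may not be enough. Croux and Haesbroeck (2003, Proposition 1) state that it is enough if $\psi$ is increasing, or increasing and then decreasing, and

$$\lim_{s\to\infty}\frac{\psi(ts)}{\psi(-s)}=\infty\qquad\text{for all }t>0.\tag{1.3}$$

The function $\rho$ that they built to satisfy these conditions has been widely adopted, see for example Bianco, Boente and Chebi (2022).

The later existence theory known to us deals with likelihoods or convex losses. Sablica, Hornik and Rusch (2026) treat ML estimation in general categorical models. For normal covariates, Candès and Sur (2020) found the limiting value of $p/n$ at which overlap disappears, and Sur and Candès (2019) described the ML estimator below this threshold. Chardon, Lerasle and Mourtada (2024) give finite sample guarantees, and Koriyama and Bellec (2025) extend the threshold to other convex losses. For bounded losses we know of no improvement on the criterion above.

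This paper makes two contributions.

(i) We determine, for every bounded loss, the critical amount of overlap needed for existence. In particular we characterize the losses for which any overlap suffices. No smoothness or shape condition on $\psi$ is required.

(ii) For normal covariates and losses with an integrable left tail, we strengthen existence to a bound on $\|\hat\gamma_n\|$ that depends only on the loss and the overlap. We give a necessary and sufficient tail condition for this when $p/n\to0$, and a sufficient one for arbitrary $p$. Condition (1.3) does not imply such a bound.

Section 2 contains the existence criterion and Section 3 the bounds on the norm. Section 4 compares several loss functions. All proofs are in the Appendix.

## 2 Existence of the estimator

Two cases are immediate. If $\phi$ is unbounded, overlap forces $S(\gamma)\to\infty$ as $\|\gamma\|\to\infty$, and the estimator exists. If $\phi(0)=0$, then $\gamma=0$ minimizes $S$. From now on we assume

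$$\phi(0)>0,\qquad L=\phi(+\infty)<\infty.$$

The two tails of the loss are the non-negative, non-increasing functions

$$a(s)=\phi(-s),\qquad b(s)=L-\phi(s).$$

When a parameter is brought back from infinity, $a$ is the cost at a well classified observation and $b$ is the gain at a misclassified one. We compare them through

$$\theta=\inf\{c>0:\text{ for every }t\ge1,\ a(s)\le c\,b(ts)\text{ for arbitrarily large }s\},$$

with $\inf\emptyset=\infty$. If $b$ never vanishes, then $\theta=\sup_{t\ge1}\liminf_{s\to\infty}a(s)/b(ts)$. Finally, let

$$h=\inf_s\frac{\phi(s)+\phi(-s)}2,\qquad \tau=\min\Big\{\frac hL,\ \frac{\theta}{1+\theta}\Big\},\tag{2.1}$$

where $\theta/(1+\theta)=1$ for $\theta=\infty$. Note that $\phi(0)/2\le h\le L/2$.

**Proposition 1.** *Let $p\ge1$.*

1. *If $\delta_n>\tau$, then $\hat\gamma_n$ exists. If moreover $\phi(s)<L$ for all $s$, the set of minimizers is compact.*
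2. *For every rational $\delta\in(0,\tau)$, there are a sample size $n$, responses $y_1,\dots,y_n$, and a non-empty open set of designs $(x_1,\dots,x_n)$ on which $\delta_n=\delta$ and $\hat\gamma_n$ does not exist.*

Thus $\tau$ is the critical overlap, and it is the same in every dimension. The samples in part 2 have positive probability under the logistic model whenever the covariates have an everywhere positive density. Since $h>0$, we have $\tau=0$ exactly when $\theta=0$. This gives the following criterion.

**Corollary 1.** *The estimator exists at every sample in overlap if and only if $\theta=0$.*

The result of Croux and Haesbroeck is a special case. If $\phi$ is the integral of $\psi$, then

$$a(s)=\int_s^\infty\psi(-v)\,dv,\qquad b(ts)=t\int_s^\infty\psi(tv)\,dv,$$

so (1.3) alone implies $\theta=0$. Their shape condition can therefore be dropped.

Condition (1.3) is not necessary either, even under the shape condition. Let $\psi=c_1$ on $[0,1)$, $\psi=c_j$ on $[j!,(j+1)!)$, and $\psi(-s)=e^{-s}\psi(s)$, where $0<c_{j+1}\le c_je^{-(j+1)!}$. Then (1.3) fails for $t=2$ along $s=(j+1)!/2$. However, $a(j!)\le c_je^{-j!}$ and $b(t\,j!)\ge c_j$ for large $j$, so $\theta=0$. Since the $c_j$ may decrease as fast as we like, no minimal thickness of the tail of $\psi$ is needed.

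Our argument also differs from the earlier one, which seeks a ball outside which $S$ increases along every ray. Such a ball need not exist. Take $p=1$, distinct $x_i$, and a loss with $\psi(-1)>0$ and $s\psi(s)\to0$ as $|s|\to\infty$. Let $\gamma\to\infty$ on the line $u_1^t\gamma=-1$. Then $\gamma^t\nabla S(\gamma)\to-\psi(-1)/n<0$. We use a polyhedral truncation of the scores instead.

Within the BY class, the criterion can be read directly from $\rho$.

**Corollary 2.** *Let $\rho$ be bounded and non-decreasing on $[0,\infty)$, with a bounded continuous derivative, $\rho(0)=0$ and $\rho'(0)>0$. The BY estimator exists at every sample in overlap if and only if*

$$\int_0^\infty e^{\eta t}\rho'(t)\,dt=\infty\qquad\text{for all }\eta>0.\tag{2.2}$$

*If (2.2) fails, then $\tau=\{\rho(\ln2)+2G(1/2)-G(1)\}/\rho(\infty)>0$.*

## 3 Size of the estimator

An estimator may exist at each sample and still drift to infinity as $n$ grows. To study this, we assume throughout this section that the $x_i$ are independent $N(0,I_p)$ vectors and that

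$$A=\int_0^\infty a(s)\,ds<\infty.\tag{3.1}$$

All losses of Corollary 2 satisfy (3.1). By affine equivariance, the results extend to any non-degenerate normal distribution, with $\|\gamma\|^2$ replaced by $E(z_1^t\gamma)^2$.

Call $\phi$ *stable* along a sequence of dimensions $p=p_n$ if, for each $\delta>0$, there is an $R<\infty$ such that the following event has probability tending to one:

> $\mathcal E(\delta,R)$: for all responses $y_1,\dots,y_n$ with $\delta_n\ge\delta$, the estimator exists and every minimizer has norm at most $R$.

This event concerns the covariates only. The responses need not follow the model, and they may be chosen after the covariates are seen.

**Proposition 2.** *Assume (3.1) and $p_n/n\to0$. Then $\phi$ is stable if and only if*

$$\limsup_{s\to\infty}s\,b(s)=\infty.\tag{3.2}$$

*If (3.2) fails, there is a fixed conditional law of the response given the first covariate such that, for independent observations, $\delta_n$ exceeds a positive constant with probability tending to one, whereas for every $R$ the probability that $S$ has a minimizer of norm at most $R$ tends to zero.*

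When $p$ is proportional to $n$, a hyperplane can pass through a positive proportion of the observations, and the proof of Proposition 2 breaks down. Stability can nevertheless be obtained with a bounded loss.

**Proposition 3.** *Assume (3.1) and*

$$\limsup_{s\to\infty}\ b(s)\,\frac{\ln s}{\ln\ln s}=\infty.\tag{3.3}$$

*For each $\delta>0$ there are $R$ and $n_0$, depending only on $\phi$ and $\delta$, such that $\mathcal E(\delta,R)$ has probability at least $1-3e^{-n}$ for all $n\ge n_0$ and all $p\geq1$.*

Suppose now that the observations are independent and follow the logistic model, with the true $\alpha$ and $\|\beta\|$ fixed, and that $p/n\to\kappa$. Let $X$ and $g$ be independent standard normal variables. Given $(X,g)$, let $Y$ be Bernoulli with parameter $F(\alpha+\|\beta\|X)$. Put $V=(1-2Y)(1,X)^t$ and

$$\kappa^*=\min_{w\in\mathbb R^2}E\big[(w^tV+g)_+^2\big].$$

Candès and Sur (2020) proved that the probability of overlap tends to one if $\kappa<\kappa^*$, and to zero if $\kappa>\kappa^*$. Without overlap, no strictly increasing loss has a minimizer when the $z_i$ span $\mathbb R^{p+1}$. The range of $\kappa$ in the next result is therefore optimal for such losses, apart from its endpoint.

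**Corollary 3.** *In this model, assume (3.1), (3.3) and $\kappa<\kappa^*$. There are $R<\infty$ and $c>0$ such that, for large $n$ and with probability at least $1-e^{-cn}$, the estimator exists and every minimizer has norm at most $R$. On the same event, this remains true after any change of at most $cn$ responses.*

## 4 Examples

For the functions $\rho$ of Corollary 2, the Appendix shows that $b(s)=\rho(\infty)-\rho(s)+O(e^{-s})$. Conditions (3.2) and (3.3) can thus be checked on $\rho$.

Bianco and Yohai (1996) proposed $\rho'(t)=(1-t/c)_+$, which violates (2.2). For $c\ge\ln2$, Corollary 2 gives

$$\tau=\frac{2c\ln2+2e^{-c}-2\ln2-(\ln2)^2}{c^2}.$$

The choice $\rho(t)=1-e^{-t}$ gives $\phi=F^2$, that is, least squares. Table 1 lists these two losses, that of Croux and Haesbroeck (2003), and two with heavier tails.

*Table 1: Critical overlap, and stability for normal covariates, of five BY estimators.*

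| Loss | $\tau$ | Stable if $p/n\to0$ | Stable for all $p_n$ |
|---|---|---|---|
| $\rho'(t)=(1-t/3)_+$ | $\approx0.266$ | no | no |
| $\rho(t)=1-e^{-t}$ | $1/4$ | no | no |
| $\rho'(t)=\exp\{-\sqrt{\max(t,d)}\}$ | $0$ | no | no |
| $\rho(t)=1-(1+t)^{-1/2}$ | $0$ | yes | not decided |
| $\rho(t)=1-\{1+\ln(1+t)\}^{-1/2}$ | $0$ | yes | yes |

The third loss guarantees existence under overlap, yet its estimator diverges under the distribution of Proposition 2. The last loss is bounded and strictly increasing, and it satisfies $s\psi(s)\to0$. It therefore still discounts badly misclassified observations, and Corollary 3 applies to it.

Some questions remain. Proposition 1 makes no claim when $\delta_n=\tau>0$. We do not know whether (3.3) can be weakened to (3.2) when $p$ is proportional to $n$. The radius in Proposition 3 is very large, and all our results concern global minimizers rather than the output of an algorithm.

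## 5 Appendix

The proof of Proposition 1 rests on the following lemma, an instance of the basic solution argument of linear programming.

**Lemma 1:** Suppose that $u_1,\dots,u_n$ span $\mathbb R^{p+1}$. There is a constant $C_0\ge1$, depending only on these vectors, with the following property. For every $\gamma$ and $r>0$ there is a $\gamma'$ with $\max_i|u_i^t\gamma'|\le C_0r$ and

$$u_i^t\gamma'=u_i^t\gamma\ \text{ if }|u_i^t\gamma|\le r,\qquad u_i^t\gamma'\ge r\ \text{ if }u_i^t\gamma>r,\qquad u_i^t\gamma'\le-r\ \text{ if }u_i^t\gamma<-r.$$

**Proof of Lemma 1:** The displayed constraints define a polyhedron that contains $\gamma$ and contains no line. Let $\gamma'$ be one of its vertices. The $u_j$ whose constraints are active at $\gamma'$ include a basis, and they satisfy $|u_j^t\gamma'|\le r$. It suffices to take for $C_0$ the largest $\ell_1$ norm of the coordinates of a vector $u_i$ in a basis extracted from $u_1,\dots,u_n$. $\square$

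**Proof of Proposition 1, part 1:** Since $\delta_n>0$, the $u_i$ span $\mathbb R^{p+1}$. If every minimizing sequence is bounded, both conclusions follow from continuity. Otherwise, take a minimizing sequence with

$$\|\gamma_k\|\to\infty,\qquad \gamma_k/\|\gamma_k\|\to\xi,\qquad u_i^t\gamma_k\to\sigma_i\in[-\infty,\infty].$$

The set $B=\{i:\sigma_i=+\infty\}$ contains every $i$ with $u_i^t\xi>0$, so $\#B\ge n\delta_n$. Hence

$$\inf S=\frac1n\sum_i\phi(\sigma_i)\ge\delta_nL.$$

On the other hand, the values of $S$ at the two parameters with slope zero and intercepts $\pm s$ add up to $\phi(s)+\phi(-s)$. Thus $\inf S\le h$, and so $\delta_n\le h/L$. The assumption $\delta_n>\tau$ now gives $\theta<\delta_n/(1-\delta_n)$.

Choose $c$ strictly between these two numbers. Then choose $r>0$, larger than all finite $|\sigma_i|$, with $a(r)\le c\,b(C_0r)$. Lemma 1 applied to $\gamma_k$ and $r$ gives a bounded sequence $\gamma_k'$. Let $\gamma'$ be a limit point. Its signed score equals $\sigma_i$ if $\sigma_i$ is finite, is at most $C_0r$ if $i\in B$, and is at most $-r$ if $\sigma_i=-\infty$. Therefore

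$$S(\gamma')\le\inf S-\delta_nb(C_0r)+(1-\delta_n)a(r)\le\inf S-\{\delta_n-c(1-\delta_n)\}\,b(C_0r).$$

The quantity in braces is positive, so $\gamma'$ is a minimizer. If $b$ never vanishes, the inequality is a contradiction, and in that case every minimizing sequence is bounded. $\square$

**Proof of Proposition 1, part 2:** We have $\delta L<h$ and $\delta<1/2$. Choose $c\in(0,\theta)$ with $c(1-\delta)>\delta$. By the definition of $\theta$, there are $t\ge1$ and $s_0>0$ such that

$$a(s)>c\,b(ts)\qquad\text{for all }s\ge s_0.\tag{5.1}$$

Write $\delta=m/(2m+k)$ with positive integers $m$ and $k$. As $c(m+k)>m$, we may multiply both by a large integer to get $k\ge2$ and $c(m+k-1)\ge m$. Put $T=3t$.

Choose $\eta>0$ such that $|\phi(s)-\phi(s')|<h-\delta L$ whenever $|s-s'|\le\eta$. Then choose $\varepsilon\in(0,1/8]$ with $\eta/\varepsilon\ge s_0$ and $\phi(\eta/(4\varepsilon))>2\delta L$.

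A *block* consists of $4m+2k$ observations on the real line:

- at each of the $2m$ points $\pm T^j$, $1\le j\le m$, a *pair* of observations, one with $y=0$ and one with $y=1$;
- $2k$ *central* observations, namely $k$ copies of $(x,y)=(-\varepsilon,0)$ and $k$ copies of $(\varepsilon,1)$.

Note that $\delta(4m+2k)=2m$.

*Step 1.* Suppose that signed scores are assigned to a block in such a way that, for some $\beta\ge s_0$,

$(*)$ the central scores are at least $-\beta$, and in each pair at $\pm T^j$ one score is at least $\beta T^j/2$ and the other is at least $-3\beta T^j/2$.

We claim that the total loss exceeds $2mL$. Put $b_j=b(\beta T^j/2)$ and $\Sigma=b_1+\dots+b_m\le mb_1$. By (5.1), $a(\beta)>cb_1$ and $a(3\beta T^j/2)\ge cb_{j+1}$. The total loss minus $2mL$ is therefore strictly larger than

$$2\{ckb_1+c(\Sigma-b_1)-\Sigma\}\ \ge\ \frac{2\Sigma}m\{c(m+k-1)-m\}\ \ge\ 0.$$

*Step 2.* The average loss of a block exceeds $\delta L$ at every $(\alpha,\beta)\in\mathbb R^2$. Indeed, each pair contributes at least $2h>2\delta L$, and the two central scores are $\pm\alpha-\beta\varepsilon$. There are three cases.

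- If $\beta\varepsilon\le\eta$, the losses at these two scores add up to more than $2h-2(h-\delta L)=2\delta L$.
- If $\beta\varepsilon>\eta$ and $|\alpha|\ge\beta/2$, one of the two scores is at least $\beta/4>\eta/(4\varepsilon)$, so its loss alone exceeds $2\delta L$.
- If $\beta\varepsilon>\eta$ and $|\alpha|<\beta/2$, then $(*)$ holds and Step 1 applies.

*Step 3.* Take $q\geq p$ with $(q-p+1)/(2q)>\delta$. Form a sample in $\mathbb R^p$ from $q$ blocks. The first covariate is as above, and in block $l$ the other covariates equal $w_l=(l,l^2,\dots,l^{p-1})^t$. A parameter $(\alpha,\beta_1,\tilde\beta)$ acts on block $l$ with slope $\beta_1$ and intercept $\alpha_l=\alpha+\tilde\beta^tw_l$. By Step 2, $S>\delta L$ everywhere.

We next count the positive scores of a non-zero parameter. If $\beta_1=0$, at most $p-1$ of the $\alpha_l$ vanish, and the proportion of positive scores exceeds $\delta$. If $\beta_1\ne0$, the pairs of each block supply at least $2m-1$ positive scores. A positive central score raises the count in its block to at least $2m-1+k>2m$. If block $l$ has no positive central score, then $\beta_1>0$ and $|\alpha_l|\le\beta_1\varepsilon$, and the count is exactly $2m$. Hence $\delta_n=\delta$, and this proportion is attained exactly when

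$$\beta_1>0\quad\text{and}\quad|\alpha_l|\le\beta_1\varepsilon\ \text{ for all }l.\tag{5.2}$$

*Step 4.* The inequality $S>\delta L$ holds everywhere for all nearby designs too. Otherwise there would be designs converging to ours, with objective functions $S_\nu$, and parameters with $S_\nu(\gamma_\nu)\le\delta L$. Continuity forces $\|\gamma_\nu\|\to\infty$, and we may assume $\gamma_\nu/\|\gamma_\nu\|\to\xi$.

For the original design, $\xi$ has a proportion at most $\delta$ of positive scores, so it satisfies (5.2). Its scores then satisfy the inequalities in $(*)$ strictly, with $\beta$ equal to its first slope $\beta_1$. For large $\nu$, the perturbed scores of $\gamma_\nu$ thus satisfy $(*)$ in every block, with $\beta=\beta_1\|\gamma_\nu\|\ge s_0$. This contradicts Step 1.

Finally, let $e=(0,1,0,\dots,0)^t$. For all nearby designs, $e$ has exactly $\delta n$ positive scores and no zero score. Hence $S(\lambda e)\to\delta L$ as $\lambda\to\infty$, and the infimum of $S$ is not attained. This also shows $\delta_n\le\delta$. The reverse inequality holds near our design, because positive scores persist under small perturbations and the unit sphere is compact. $\square$

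**Proof of Corollary 2:** Differentiating (1.2) gives

$$\psi(s)=F(s)^2\rho'(\ln(1+e^s))+F(s)F(-s)\rho'(\ln(1+e^{-s})).$$

It follows that $\psi\ge0$ and $\psi(-s)=e^{-s}\psi(s)$. Thus $\phi(s)+\phi(-s)$ is non-decreasing on $[0,\infty)$, and $h=\phi(0)$. We also have $\phi(-\infty)=0$ and $L=\rho(\infty)$.

Since $\rho'(0)>0$, the function $e^s\psi(s)$ is bounded away from zero for large $s$. Hence $b>0$, $\phi(0)>0$, and for some $c>0$,

$$ce^{-2s}\le a(s)\le Le^{-s}\qquad\text{for large }s.$$

If $b(s)=O(e^{-\eta s})$ for some $\eta>0$, the lower bound with $t>2/\eta$ gives $\theta=\infty$. Otherwise $e^sb(ts)$ is unbounded for every $t$, and the upper bound gives $\theta=0$.

As $\rho'$ is bounded, (1.2) shows that $b(s)=\rho(\infty)-\rho(s)+O(e^{-s})$. So $b$ decays exponentially if and only if (2.2) fails. The result follows from (2.1) and Proposition 1. $\square$

Three standard facts are needed for the results of Section 3.

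First, for every unit vector $\xi$,

$$P(|z_1^t\xi|\le r)\le2r\qquad(r\ge0).\tag{5.3}$$

Indeed, $z_1^t\xi$ is $N(\mu,\sigma^2)$ with $\mu^2+\sigma^2=1$. If $\sigma\ge1/2$, its density is below $1$. If $\sigma<1/2$, then $|\mu|>0.86$, and on $[-1/2,1/2]$ its law has a density bounded by $(2\pi e)^{-1/2}/0.36<1$.

Second, the singular values of an $m\times k$ standard normal matrix with $m\le k$ satisfy $Es_{\min}\ge\sqrt k-\sqrt m$ and $Es_{\max}\le\sqrt k+\sqrt m$. A 1-Lipschitz function of such a matrix exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). With $t=\sqrt{2n}$ and $p<n$, it follows that with probability at least $1-e^{-n}$,

$$\sum_i(z_i^t\gamma)^2\le16n\|\gamma\|^2\qquad\text{for all }\gamma.\tag{5.4}$$

Third, for an independent and identically distributed sample in $\mathbb R^{p+1}$, the expected maximal difference between empirical and true probabilities of halfspaces is at most $C\sqrt{p/n}$, with $C$ universal (Vershynin, 2018, Chapter 8).

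**Proof of Proposition 2:** *Sufficiency.* Put $M=6/\sqrt\delta$. By (3.2), there is a $\mu>0$ such that

$$\eta=\tfrac15\Big\{\frac\delta2\,b(\mu M)-\frac{2A}\mu\Big\}>0.$$

With probability tending to one, (5.4) holds and

$$\frac1n\#\{i:|z_i^t\xi|\le r\}\le2r+\frac\eta L\qquad\text{for all unit }\xi\text{ and all }r\ge0.\tag{5.5}$$

Fix responses with $\delta_n\ge\delta$ and a unit vector $\xi$. Let $f\ge\delta$ be the proportion of positive scores of $\xi$. By (5.4), at least $\delta n/2$ of them are at most $M$. Integrating (5.5) over the level sets of $a$ gives $n^{-1}\sum_ia(\mu|z_i^t\xi|)\le2A/\mu+\eta$. Therefore

$$S(\mu\xi)\le fL-\frac\delta2b(\mu M)+\frac{2A}\mu+\eta=fL-4\eta.$$

Now put $r=\eta/(2L)$ and choose $R$ with $b(Rr)\le\eta$. By (5.5), a proportion at least $f-2\eta/L$ of the scores exceed $r$. Hence $S(\lambda\xi)\ge fL-3\eta$ for $\lambda\ge R$. Thus $S\ge\inf S+\eta$ outside the ball of radius $R$, which implies $\mathcal E(\delta,R)$.

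*Necessity.* Suppose that $b(s)\le K/(1+s)$ for $s\ge0$. Let $Z=(1,X_1,\dots,X_p)^t$ be a generic covariate vector, and let $M>1$ be a constant to be chosen. Set $Y=1\{X_1>0\}$ if $|X_1|\le M$, and let $Y$ be an independent fair coin otherwise. Write

$$U=(1-2Y)Z,\qquad q=\tfrac12P(|X_1|>M),\qquad \bar S(\gamma)=E\phi(U^t\gamma).$$

Then $P(U^t\gamma>0)\ge q$ for $\gamma\neq0$. With $e=(0,1,0,\dots,0)^t$, we have $\bar S(\lambda e)\to qL$ as $\lambda\to\infty$, and $\bar S(\lambda e)$ does not depend on $p$.

Let $\xi$ be a unit vector, $\xi_1=\xi^te$, $\sigma^2=1-\xi_1^2$ and $\Delta=\|\xi-e\|\le 2$. On $\{|X_1|\le1\}$ we have $U^t\xi=W-\xi_1|X_1|$, where

$$W=-\operatorname{sign}(X_1)(Z^t\xi-\xi_1X_1)$$

is symmetric and independent of $|X_1|$. As $EW^2=\sigma^2$ and $EW^4\le3\sigma^4$, the Paley–Zygmund inequality gives $P(W\ge\sigma/2)\ge3/32$. Also, $P(|X_1|\le v)\ge v/3$ for $0\le v\le1$.

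For $0\le r\le1$, consider the event $\{|X_1|\le1,\ U^t\xi\ge-r\}$.

- It contains $\{W\ge0,|X_1|\le r\}$, which has probability at least $r/6$.
- If $\xi_1\le0$, it contains $\{W\ge0,|X_1|\le1\}$, which has probability at least $1/6\ge\Delta/12$.
- If $\xi_1>0$, then $\Delta^2\le2\sigma^2$, and it contains $\{W\ge\sigma/2,|X_1|\le\sigma/2\}$, which has probability at least $\sigma/64\ge\Delta/100$.

Its probability is thus at least $(r+\Delta)/200$. Choose $r_1\in(0,1]$ with $\phi(-r_1)>0$, and take $r=r_1/(1+\lambda)$. With $c=r_1\phi(-r_1)/200$, we obtain for all $\lambda\ge0$

$$E\big[\phi(\lambda U^t\xi);|X_1|\le1\big]\ge c\Big(\frac1{1+\lambda}+\Delta\Big).$$

On $\{|X_1|>M\}$, the conditional expected loss is at least $\{L-b(\lambda|Z^t\xi|)\}/2$. By Chebyshev's inequality applied to $Z^t(e-\xi)$,

$$P(|X_1|>M,\ |Z^t\xi|<1)\le\frac{\Delta^2}{(M-1)^2}\le\frac{2\Delta}{(M-1)^2}.$$

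It follows that

$$E\big[\phi(\lambda U^t\xi);|X_1|>M\big]\ge qL-\frac{qK}{1+\lambda}-\frac{L\Delta}{(M-1)^2}.$$

Choose $M$ so large that $qK\le c/2$ and $L/(M-1)^2\le c$. Adding the two bounds gives, in every dimension,

$$\bar S(\gamma)\ge qL+\frac{c}{2(1+\|\gamma\|)}\qquad\text{for all }\gamma.$$

The halfspace bound, applied to the $u_i$, shows that $\delta_n\ge q/2$ with probability tending to one. Integrated over the level sets of $\phi$, it also gives $\sup_\gamma|S(\gamma)-\bar S(\gamma)|\to0$ in probability. Given $R$, fix $\lambda$ with $\bar S(\lambda e)<qL+c/\{4(1+R)\}$. With probability tending to one, $S(\lambda e)$ is then smaller than every value of $S$ on the ball of radius $R$. $\square$

For Proposition 3 we use the restricted invertibility theorem of Bourgain and Tzafriri, in the form proved by Spielman and Srivastava (2012, Theorem 2). We need only the following case. If $\Pi$ is an orthogonal projection of rank $k$ in $\mathbb R^m$ and $0<\varepsilon<1$, there is a set $J$ of at least $\lfloor(1-\varepsilon)^2k\rfloor$ coordinates such that

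$$\|\Pi w\|^2\ge\varepsilon^2\frac km\|w\|^2\qquad\text{for all }w\text{ supported on }J.\tag{5.6}$$

**Lemma 2:** Let $0<\varepsilon\le1/2$, $r_0=e^{-29/\varepsilon}$ and $l=\lceil64/\varepsilon^2\rceil$. Suppose that $n\ge(l+3)/\varepsilon$ and $p<n$. With probability at least $1-3e^{-n}$, (5.4) and the following two statements hold.

1. For every unit vector $\xi$, at most $p+1+\varepsilon n$ indices satisfy $|z_i^t\xi|\le r_0$.
2. For all responses and every set $N$ of at most $p+1+\varepsilon n$ indices, there is a $v$ with $\|v\|\le12/\varepsilon^2$ such that $u_i^tv=-2$ for all but at most $5\varepsilon n$ of the $i\in N$.

**Proof of Lemma 2:** Let $k$ be the smallest integer exceeding $p+1+\varepsilon n$. Statement 1 is trivial if $k>n$, so assume $k\le n$. Take an $r_0$-net of the unit sphere with at most $(3/r_0)^{p+1}$ points. If (5.4) holds and statement 1 fails, there are a net point $\xi$ and a set $I$ of $k$ indices with $\sum_{i\in I}(z_i^t\xi)^2\le25r_0^2n$.

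By (5.3), $E\exp\{-(z_1^t\xi)^2/r_0^2\}\le2r_0$. Markov's inequality and a union bound show that such a pair $(\xi,I)$ occurs with probability at most

$$2^n(3/r_0)^{p+1}e^{25n}(2r_0)^k\le12^ne^{25n}r_0^{\varepsilon n}\le e^{-n}.$$

We turn to statement 2. For a set $I$ with $l\le\#I\le p-\varepsilon n$, let $X_I$ be the matrix with rows $x_i^t$, $i\in I$. Let $D_I$ be the Euclidean norm of its $l$ smallest singular values. This is the Frobenius distance from $X_I$ to the matrices of rank at most $\#I-l$, so it is a 1-Lipschitz function of $X_I$. Moreover,

$$ED_I\ge\sqrt l\,(\sqrt p-\sqrt{\#I})\ge\tfrac12\varepsilon\sqrt{l\,n}.$$

Hence $P(D_I\le\frac14\varepsilon\sqrt{l\,n})\le e^{-\varepsilon^2l\,n/32}\le e^{-2n}$. There are at most $2^n$ sets $I$. So with probability at least $1-e^{-n}$, each such $X_I$ has fewer than $l$ singular values not exceeding $\varepsilon\sqrt n/4$.

Work on this event. Given $N$, remove at most $2\varepsilon n+2$ indices to obtain a set $I$ that is either empty or of size at most $p-\varepsilon n$. If $\#I<2l$, then $\#N\le5\varepsilon n$ and we take $v=0$.

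Otherwise, let $\Pi$ project onto the left singular vectors of $X_I$ whose singular values exceed $\varepsilon\sqrt n/4$. Its rank is at least $\#I-l\ge\#I/2$. By (5.6), there is a set $J\subset I$ with $\#J\ge\#I-l-2\varepsilon n-1$ and

$$\|X_J^tw\|\ge\frac{\varepsilon\sqrt n}4\cdot\frac\varepsilon{\sqrt2}\|w\|\ge\frac{\varepsilon^2\sqrt n}6\|w\|\qquad\text{for all }w\in\mathbb R^J.$$

The system $x_i^t\beta=-2(1-2y_i)$, $i\in J$, has a right-hand side of norm at most $2\sqrt n$. It therefore has a solution with $\|\beta\|\le12/\varepsilon^2$. Take $v=(0,\beta^t)^t$. The number of exceptions is at most $4\varepsilon n+l+3\le5\varepsilon n$. $\square$

The next lemma says that any classifier can be given a margin, independent of the dimension, at the price of a few more errors.

**Lemma 3:** Put $Q=1+48\varepsilon^{-5/2}$ and $r_*=r_0Q^{-\lceil1/\varepsilon\rceil}$. On the event of Lemma 2, for all responses and every unit vector $\xi$, there are $r\ge r_*$ and $\xi'$ with $\|\xi'-\xi\|\le1/2$ such that

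$$u_i^t\xi\le r\ \Longrightarrow\ u_i^t\xi'\le-r$$

for all but at most $7\varepsilon n$ indices.

**Proof of Lemma 3:** The intervals $(r_0Q^{-j},r_0Q^{1-j}]$, $1\le j\le\lceil1/\varepsilon\rceil$, are disjoint. One of them, say $(r,Qr]$, contains at most $\varepsilon n$ of the values $|u_i^t\xi|$. Discard these indices.

By statement 1 of Lemma 2, statement 2 applies to $N=\{i:|u_i^t\xi|\le r\}$. Let $v$ be the resulting vector, and discard its exceptions, of which there are at most $5\varepsilon n$. By (5.4), at most $\varepsilon n$ indices satisfy $|u_i^tv|>Q-1$. Discard these too.

Put $\xi'=\xi+rv$. Then $\|\xi'-\xi\|\le12r_0/\varepsilon^2\le1/2$. Consider a remaining index with $u_i^t\xi\le r$. If $i\in N$, then $u_i^t\xi'\le r-2r=-r$. If $i\notin N$, then $u_i^t\xi<-Qr$, so $u_i^t\xi'\le-Qr+(Q-1)r=-r$. $\square$

**Proof of Proposition 3:** We may assume $\delta\le1/2$ and $p<n$, since otherwise no responses satisfy $\delta_n\ge\delta$. Put $M=16/\sqrt\delta$. For a number $s$ to be chosen, let

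$$\eta=\frac{\delta\,b(s)}{16},\qquad\varepsilon=\frac\eta{7L}\le\frac\delta{112},\qquad\mu=\frac sM.$$

The radius of Lemma 3 satisfies $\ln(1/r_*)\le C\varepsilon^{-1}\ln(1/\varepsilon)$, with $C$ universal. By (3.3), there is a sequence $s\to\infty$ along which $1/\varepsilon=o(\ln s/\ln\ln s)$, and hence $\ln(1/r_*)=o(\ln s)$. Far enough along this sequence, $\mu r_*\ge\sqrt s$. Since $a(v)\le A/v$ for $v>0$, we can fix $s$ such that

$$a(\mu r_*)\le A/\sqrt s\le\eta.$$

Then choose $R$ with $b(Rr_*)\le\eta$, and take $n_0=\lceil(l+3)/\varepsilon\rceil$. These choices depend only on $\phi$ and $\delta$.

Work on the event of Lemma 2. Fix responses with $\delta_n\ge\delta$ and a unit vector $\xi$, and take $r$ and $\xi'$ from Lemma 3. Let $B=\{i:u_i^t\xi>r\}$ and $f=\#B/n$.

The vector $\xi'$ is non-zero and has at most $(f+7\varepsilon)n$ positive scores. Hence $f\ge\delta-7\varepsilon\ge\delta/2$. By (5.4) and $\|\xi'\|\le2$, at most $\delta n/4$ scores of $\xi'$ exceed $M$. So at least $\delta n/4$ indices in $B$ satisfy $u_i^t\xi'\le M$. Treating separately the indices in $B$, the exceptional indices and the others, we get

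$$S(\mu\xi')\le fL-\frac\delta4b(s)+7\varepsilon L+a(\mu r_*)\le fL-2\eta.$$

For $\lambda\ge R$, the indices in $B$ alone give $S(\lambda\xi)\ge f\{L-b(\lambda r)\}\ge fL-\eta$. Thus $S\ge\inf S+\eta$ outside the ball of radius $R$, which implies $\mathcal E(\delta,R)$. $\square$

**Proof of Corollary 3:** Changing $k$ responses changes $\delta_n$ by at most $k/n$. By Proposition 3, it therefore suffices to find $\delta>0$ such that $P(\delta_n<\delta)$ is exponentially small in $n$. For the probit model and sufficiently small $\kappa$, a bound of this kind is given by Chak, Rico and Zanella (2026). To cover all $\kappa<\kappa^*$, we start from the conic formulation of Candès and Sur (2020).

We use Gordon's inequality in the following form (Thrampoulidis, Oymak and Hassibi, 2014, Theorem II.1(i)). Let $\Gamma$ be an $m\times k$ standard normal matrix, and let $\mathbf g\in\mathbb R^m$ and $\mathbf g'\in\mathbb R^k$ be independent standard normal vectors. For every non-empty compact set $\Lambda$ of unit vectors in $\mathbb R^m$,

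$$P\Big(\min_{\|v\|=1}\max_{\lambda\in\Lambda}\lambda^t\Gamma v<1\Big)\le2P\Big(\max_{\lambda\in\Lambda}\lambda^t\mathbf g-\|\mathbf g'\|\le1\Big).\tag{5.7}$$

Fix $\kappa'\in(\kappa,\kappa^*)$. We first show that a sample of size $m$ with $p\le\kappa'm$ is out of overlap with probability at most $C_1e^{-c_1m}$, where $C_1$ and $c_1>0$ do not depend on $m$ or $p$.

After a rotation of the covariates, the $u_i^t$ are the rows of a matrix $(\mathbf V,\Gamma)$. Here the rows $V_i^t$ of $\mathbf V$ are independent copies of $V^t$, and $\Gamma$ is an independent $m\times(p-1)$ standard normal matrix. Let $\mathbf g=(g_1,\dots,g_m)^t$ be an independent standard normal vector, and fix $\zeta\in(\kappa'/\kappa^*,1)$.

The function $(w,t)\mapsto E(w^tV+tg)_+^2$ is continuous and positive on the unit sphere of $\mathbb R^3$. Truncate $(V,g)$ to a large ball, apply Hoeffding's inequality on a fixed finite net of this sphere, and use homogeneity. This shows that, outside an event of exponentially small probability,

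$$\frac1m\sum_i(w^tV_i+tg_i)_+^2\ge\zeta\,E(w^tV+tg)_+^2\qquad\text{for all }(w,t)\in\mathbb R^3.\tag{5.8}$$

Taking $t=0$ in (5.8) shows that no $w\ne0$ has $\mathbf Vw\le0$. Taking $t=1$ gives

$$D:=\inf_w\|(\mathbf Vw+\mathbf g)_+\|\ge\sqrt{\zeta\kappa^*m}.$$

Now $D$ is the distance from $\mathbf g$ to the polar of the cone $\{\lambda\ge0:\mathbf V^t\lambda=0\}$. Let $\Lambda$ be the set of unit vectors of this cone. When $D>0$, the set $\Lambda$ is non-empty and $D=\max_{\lambda\in\Lambda}\lambda^t\mathbf g$.

If there is no overlap, then $\mathbf Vw+\Gamma v\le0$ for some $(w,v)\ne0$. The case $v=0$ and the case $\Lambda=\emptyset$ are both excluded by (5.8). In the remaining case, $\lambda^t\Gamma v\le0$ for all $\lambda\in\Lambda$. Apply (5.7) conditionally on $\mathbf V$ and average. The probability of this case is at most

$$2P\big(D<\sqrt{\zeta\kappa^*m}\big)+2P\big(\|\mathbf g'\|\ge\sqrt{\zeta\kappa^*m}-1\big).$$

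Both terms are exponentially small, the second because $E\|\mathbf g'\|\le\sqrt{\kappa'm}$ and $\kappa'<\zeta\kappa^*$. This proves the bound $C_1e^{-c_1m}$.

Finally, choose $\delta\in(0,1/2)$ with $\kappa<\kappa'(1-\delta)$ and $\delta\ln(e/\delta)<c_1/4$. If $\delta_n<\delta$, some subsample of size $n-\lfloor\delta n\rfloor$ is out of overlap. There are at most $(e/\delta)^{\delta n}$ such subsamples. For large $n$, a union bound gives $P(\delta_n<\delta)\le C_1e^{-c_1n/4}$. $\square$
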